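# A Short Proof for Projection-Efficient Non-stationary Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Xie, Zhang and Zhou (2025) proved that one projection and one gradient per round suffice for a small-loss bound on *interval dynamic regret* in which even the logarithmic factors are problem-dependent. Their proof uses a three-layer ensemble, covering intervals generated by loss thresholds, and two self-tuning expert algorithms. We give a short, self-contained proof that needs none of these. Our base-learners run gradient descent with constant step sizes and are never restarted. They are combined by multiplicative weights clipped from below at one, and the single potential $w-1-\ln w$ controls the meta-regret on all intervals at once. The resulting bound saves a logarithmic factor and hides no $\log\log T$ term. The same algorithm also attains their dynamic regret and adaptive regret bounds. It needs neither function values, nor the horizon, nor the smoothness constant.

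## 1. Introduction

In online convex optimization, a learner picks a point $\mathbf x_t$ in a closed convex set $\mathcal X\subseteq\mathbb R^d$ at each round $t\in[T]$ and then pays $f_t(\mathbf x_t)$ for a convex loss $f_t$. When the environment drifts, the best fixed point over all rounds is a weak benchmark. One can strengthen it by letting the comparator move, by examining every window of time, or by doing both.

### 1.1 Non-stationary Regret Measures

For an interval $I=[r,s]\subseteq[T]$ and comparators $\mathbf u_r,\dots,\mathbf u_s\in\mathcal X$, the *interval dynamic regret* (Zhang et al., 2020; Cutkosky, 2020) is

$$
\mathrm{Reg}_I=\sum_{t\in I}f_t(\mathbf x_t)-\sum_{t\in I}f_t(\mathbf u_t).
$$

Taking $I=[T]$ gives dynamic regret (Zinkevich, 2003). Taking a constant comparator gives adaptive regret (Hazan and Seshadhri, 2009; Daniely et al., 2015). With $\|\cdot\|$ the Euclidean norm, write

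$$
P_I=\sum_{t=r+1}^s\|\mathbf u_t-\mathbf u_{t-1}\|,\qquad F_I^{\mathbf u}=\sum_{t\in I}f_t(\mathbf u_t),
$$

$$
F_I=\min_{\mathbf u\in\mathcal X}\sum_{t\in I}f_t(\mathbf u),\qquad F_I^\star=\min_{\mathbf u_r,\dots,\mathbf u_s\in\mathcal X}\{F_I^{\mathbf u}+P_I\}\le F_I .
$$

The subscript $T$ abbreviates $[T]$, and we set $\Lambda_T=\ln(e+F_T^\star)$.

### 1.2 Online Ensembles and the Scheduling Issue

The main result of Zhao et al. (2025, Theorem 5) concerns smooth non-negative losses. It gives an algorithm that uses one projection onto $\mathcal X$, one gradient and one function value per round. For every interval and comparator sequence, this algorithm guarantees

$$
\mathrm{Reg}_I\le\mathcal O\Big(\sqrt{(F_I^{\mathbf u}+P_I)(P_I+\Lambda_T)\ln(e+F_I^\star)}+\Lambda_T\Big).\tag{1}
$$

The additive $\Lambda_T$ appears in their proof but is suppressed in their statement. We display it because it cannot be removed (Proposition 1). Their notation also treats $\log\log T$ as a constant.

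Obtaining a single projection is the easy part of (1). Most of the work goes into the *schedule*, which decides when base-learners start and expire. To pay $\Lambda_T$ instead of $\log T$, the schedule must create few learners when the loss is small. One then has to design loss thresholds, count how often they are crossed, analyze a meta-algorithm whose experts come and go, and assemble each interval from scheduled ones.

### 1.3 Our Contributions and Techniques

We prove (1), with a simpler algorithm, in the stronger form

$$
\mathrm{Reg}_I\le\mathcal O\Big(\sqrt{F_I^{\mathbf u}(P_I+\Lambda_T)}+P_I+\Lambda_T\Big).\tag{2}
$$

The same algorithm attains the guarantees of Theorems 2–4 of Zhao et al. (2025), for which that paper uses two further algorithms. Table 1 compares the ingredients.

Gradient descent with a constant step size already has a regret bound on every interval, so the base-learners need no restarts. It remains to make the meta-algorithm forget the past. We use the update

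$$
w\leftarrow\max\{1,\;w(1+a)\},
$$

where $a$ is the scaled instantaneous regret to a base-learner. Each weight is at least one when an interval begins, so an upper bound on the weight at its end bounds the meta-regret on it.

The usual potential, a weighted sum of the weights, is unsuitable here. Clipping can increase it by an amount of first order in the gradient, whereas small loss controls only squared gradients. We therefore predict with $w-1$ in place of $w$ and use the potential $w-1-\ln w$. Clipping moves a weight to the minimizer of this function and costs nothing. The first-order terms cancel by the choice of prediction, and only squared gradients remain.

| | Zhao et al. (2025) | Xie et al. (2026) | This paper |
|---|---|---|---|
| Layers | 3 | 2 | 2 |
| Covering intervals and loss thresholds | yes | yes | no |
| Learning rates | time-varying | time-varying | constant |
| Function values | used | used | not used |
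| Gradient descent instances | $\mathcal O(\Lambda_T\log T)$ | $\mathcal O(\log\min_{\mathbf u}\{F_T^{\mathbf u}+P_T^2\})$ | $\mathcal O(\Lambda_T)$ |

*Table 1: Ingredients of ensemble methods for small-loss interval dynamic regret.*

### 1.4 Assumptions

We work under the assumptions of Zhao et al. (2025).

**Assumption 1** (bounded gradient). $\|\nabla f_t(\mathbf x)\|\le G$ for all $t$ and all $\mathbf x\in\mathcal X$.

**Assumption 2** (bounded domain). $\mathbf 0\in\mathcal X$, and $\mathcal X$ has diameter at most $D$.

**Assumption 3** (non-negativity and smoothness). Each $f_t$ is non-negative on $\mathbb R^d$ and has an $L$-Lipschitz gradient there.

Replacing $\mathcal X$ by $\mathcal X/D$ and $f_t(\mathbf x)$ by $f_t(D\mathbf x)/(GD)$ makes $G=D=1$ and turns $L$ into $LD/G$. **We take $G=D=1$ from now on.** In our upper bounds, $\mathcal O(\cdot)$ hides only constants depending on $G$, $D$ and $L$.

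### 1.5 Paper Outline

Section 2 reviews earlier proofs and presents the algorithm and the main theorem. Section 3 specializes the result to dynamic and adaptive regret, and Section 4 concludes. Appendix A contains the whole proof of the main theorem, and Appendix B proves the statements of Section 3.

## 2. Interval Dynamic Regret Minimization

### 2.1 A Brief Review of Existing Methods

Zhang et al. (2020) run the dynamic regret algorithm Ader (Zhang et al., 2018) on geometric covering intervals and obtain $\mathcal O(\sqrt{|I|(P_I+\log T)})$. Cutkosky (2020) combines parameter-free learners and obtains a gradient-norm bound with factors polylogarithmic in $T$. Zhao et al. (2025) make the logarithms problem-dependent by refining the loss-driven schedule of Zhang et al. (2019).

The closest later work is that of Xie et al. (2026). They need only two layers and also obtain gradient-variation bounds, which we do not. They retain the loss-driven schedule and a self-tuning meta-algorithm for sleeping experts. Aggarwal (2026) treats heavy-tailed gradients with dyadic windows and, when the noise parameters are known, replaces $\log T$ by $1+\log(T/|I|)$. The reductions of Y.-H. Wang et al. (2026) and Y. Wang et al. (2026) simplify the analysis of dynamic regret, but take an interval or switching regret algorithm as given.

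Constant-step base-learners without restarts were used for interval guarantees by Zhang et al. (2022). They combine the learners through a chain of Discounted-Normal-Predictors and obtain bounds in terms of $|I|$ and $\log T$.

### 2.2 An Efficient Algorithm without Covering Intervals

**Reduction mechanism.** All learners work in the unit ball $\mathcal Y\supseteq\mathcal X$, where projection is a rescaling. Given their combined prediction $\mathbf y_t\in\mathcal Y$, we play $\mathbf x_t=\Pi_{\mathcal X}[\mathbf y_t]$ and feed back

$$
\mathbf g_t=\nabla f_t(\mathbf x_t)+\lambda_t\mathbf v_t,\qquad\lambda_t=\max\{0,-\langle\nabla f_t(\mathbf x_t),\mathbf v_t\rangle\}.\tag{3}
$$

Here $\mathbf v_t=(\mathbf y_t-\mathbf x_t)/\|\mathbf y_t-\mathbf x_t\|$, with $\mathbf v_t=\mathbf 0$ if $\mathbf y_t=\mathbf x_t$. This is the reduction of Cutkosky and Orabona (2018) as refined by Cutkosky (2020). Zhao et al. (2025) use it as well.

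**Step size pool.** Define

$$
Q_I=16+\sum_{t\in I}\|\nabla f_t(\mathbf x_t)\|^2,\qquad Q_t=Q_{[1,t]},\qquad Q_0=16 .
$$

There is one base-learner for each $\eta\in\mathcal H=\{\frac14,\frac18,\frac1{16},\dots\}$. The learners *active* at round $t$ are

$$
\mathcal H_t=\{\eta\in\mathcal H:\ \eta^2Q_{t-1}\ge1\}.
$$

This set contains $\frac14$, never shrinks, and has at most $\log_4Q_{t-1}$ elements. A learner that is not yet active keeps its initial state and need not be stored.

> **Algorithm 1.** Set $\mathbf y_{1,\eta}=\mathbf 0$ and $w_{1,\eta}=1$ for all $\eta\in\mathcal H$. For $t=1,2,\dots$:
>
> 1. Let $\mathbf y_t$ be the average of the points $\mathbf y_{t,\eta}$, $\eta\in\mathcal H_t$, with coefficients proportional to $(w_{t,\eta}-1)/\eta^2$. If all of these vanish, let $\mathbf y_t=\mathbf 0$.
> 2. Play $\mathbf x_t=\Pi_{\mathcal X}[\mathbf y_t]$, query $\nabla f_t(\mathbf x_t)$, and form $\mathbf g_t$ by (3).
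> 3. For each $\eta\in\mathcal H_t$, set
> $$\mathbf y_{t+1,\eta}=\Pi_{\mathcal Y}[\mathbf y_{t,\eta}-\eta\mathbf g_t],\qquad w_{t+1,\eta}=\max\big\{1,\ w_{t,\eta}\big(1+\eta\langle\mathbf g_t,\mathbf y_t-\mathbf y_{t,\eta}\rangle\big)\big\}.$$

Round $t$ uses one projection onto $\mathcal X$, one gradient, and $\mathcal O(d\log Q_t)$ further arithmetic operations. All our regret guarantees follow from one inequality, which does not need smoothness.

**Theorem 1.** *Under Assumptions 1 and 2, for every interval $I=[r,s]$ and all $\mathbf u_r,\dots,\mathbf u_s\in\mathcal X$, Algorithm 1 satisfies*

$$
\mathrm{Reg}_I\le63\max\Big\{4B_I,\ \sqrt{B_IQ_I}\Big\},\qquad\text{where}\quad B_I=1+P_I+\ln\frac{Q_s}{Q_I}.
$$

Smoothness converts squared gradients into losses and gives the main theorem.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 uses one projection onto $\mathcal X$, one gradient and no function value per round, and maintains $\mathcal O(\Lambda_T)$ base-learners. For every interval $I=[r,s]\subseteq[T]$ and all $\mathbf u_r,\dots,\mathbf u_s\in\mathcal X$,*

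$$
\mathrm{Reg}_I\le\mathcal O\Big(\sqrt{F_I^{\mathbf u}(P_I+\Lambda_T)}+P_I+\Lambda_T\Big).
$$

*If $r=1$, this bound holds with $1$ in place of $\Lambda_T$.*

**Remark 1.** Theorem 2 implies (1), because $P_I\le\sqrt{(F_I^{\mathbf u}+P_I)(P_I+\Lambda_T)}$ and $\ln(e+F_I^\star)\ge1$. We thus obtain the guarantee of Zhao et al. (2025) under their assumptions and within their oracle budget. The algorithm is different, and we do not reanalyze theirs.

**Remark 2.** Many of the components are known.

- The factor $1+a$ is from Prod (Cesa-Bianchi et al., 2007), with one rate per expert as in Gaillard et al. (2014). Sharing $\eta$ between a base-learner and its weight follows MetaGrad (van Erven and Koolen, 2016).
- Keeping weights away from zero is the classical route to tracking and interval bounds (Herbster and Warmuth, 2001; Cesa-Bianchi et al., 2012), including second-order ones with a $\log T$ cost (Chen et al., 2021).
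- The quantity $\ln w_{t,\eta}$ obeys the CUSUM recursion of Page (1954). Giving no mass to an expert at the floor resembles regret matching$^+$ (Tammelin, 2014).
- As a function of $\ln w$, our potential is conjugate to $(1+x)\ln(1+x)-x$, a regularizer of the kind used by Jacobsen and Cutkosky (2022).
- A pool that grows with accumulated gradient information appears in Y. Zhao et al. (2026).

Our contribution is Lemma 3, which combines these ideas into a horizon-free bound on every interval, and the observation that this lemma replaces the loss-driven schedule.

## 3. Dynamic Regret and Adaptive Regret Minimization

The logarithm in $B_I$ vanishes when $I=[T]$, so adapting to intervals costs only a constant factor on the full horizon. One algorithm therefore serves all three measures.

**Corollary 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$
\mathrm{Reg}_{[T]}\le\mathcal O\big(\sqrt{T(1+P_T)}\big),\qquad\mathrm{Reg}_I\le\mathcal O\big(\sqrt{|I|(1+P_I+\ln T)}\big).
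$$

*If Assumption 3 also holds, then*

$$
\mathrm{Reg}_{[T]}\le\mathcal O\Big(\sqrt{(F_T^{\mathbf u}+P_T)(1+P_T)}+1\Big),
$$

*and, for every interval $I\subseteq[T]$,*

$$
\sum_{t\in I}f_t(\mathbf x_t)-F_I\le\mathcal O\Big(\min\Big\{\sqrt{F_I\ln(e+F_T)}+\ln(e+F_T),\ \sqrt{|I|\ln(eT)}\Big\}\Big).
$$

The first, third and fourth bounds recover Theorems 2, 3 and 4 of Zhao et al. (2025). The fourth removes their factor $\sqrt{\log F_I}$. Its additive term is no larger than the $\mathcal O(\log F_I\log F_T)$ term that their proof sets aside as non-leading.

Some additive logarithm is necessary, both here and in (1).

**Proposition 1.** *Let $\mathcal X=[-1,1]$ and $f_t(x)=(x-\xi_t)^2$ with $\xi_t\in\{-1,1\}$, so that $F_T\le T$. Suppose a deterministic algorithm has static regret $\mathcal O(\sqrt T\log T)$ on all such sequences. Then, for infinitely many $T$, some sequence has an interval $I$ with $F_I=0$ on which the regret is $\Omega(\log T)$.*

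## 4. Conclusion

Small-loss bounds for dynamic, adaptive and interval dynamic regret, with one projection per round, all follow from constant-step gradient descent and one potential argument. Covering intervals, loss thresholds and function values are unnecessary. We have not revisited the applications to control and principal component analysis in Zhao et al. (2025). A natural question is whether an optimistic version of the clipped update gives the gradient-variation bounds of Xie et al. (2026) with an equally short proof.

## Appendix A. Omitted Details for Interval Dynamic Regret Minimization

### A.1 Key Lemmas

There is one lemma each for the reduction, the base-learners and the weights. All three use only Assumptions 1 and 2. The first two are standard (Cutkosky, 2020; Zinkevich, 2003), and we prove them too.

**Lemma 1** (reduction). *For every $t$ and every $\mathbf u\in\mathcal X$,*

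$$
\|\mathbf g_t\|\le\|\nabla f_t(\mathbf x_t)\|\qquad\text{and}\qquad f_t(\mathbf x_t)-f_t(\mathbf u)\le\langle\mathbf g_t,\mathbf y_t-\mathbf u\rangle .
$$

**Lemma 2** (base-regret). *If $I=[r,s]$, $\eta\in\mathcal H_r$ and $\mathbf u_r,\dots,\mathbf u_s\in\mathcal X$, then*

$$
\sum_{t\in I}\langle\mathbf g_t,\mathbf y_{t,\eta}-\mathbf u_t\rangle\le\frac{2+2P_I}{\eta}+\eta Q_I .
$$

**Lemma 3** (meta-regret). *If $I=[r,s]$ and $\eta\in\mathcal H_r$, then*

$$
\sum_{t\in I}\langle\mathbf g_t,\mathbf y_t-\mathbf y_{t,\eta}\rangle\le\frac{3+2\ln(\eta^2Q_s)}{\eta}+4\eta Q_I .
$$

### A.2 Proof of Theorem 1

For any interval $I=[r,s]$ and any $\eta\in\mathcal H_r$, the three lemmas together give

$$
\mathrm{Reg}_I\le\frac{5+2P_I+2\ln(\eta^2Q_s)+5\eta^2Q_I}{\eta}.\tag{4}
$$

**Rounds before activation.** Now take any $\eta\in\mathcal H$ with $\eta^2Q_s\ge1$, whether or not it is active at round $r$. The step size $\max\{\eta,\min\mathcal H_t\}$ is active at round $t$ and is non-increasing in $t$. Its level sets therefore split $I$ into intervals $I_\theta$, $\theta\in\{\eta,2\eta,\dots,\frac14\}$, and (4) applies to each non-empty $I_\theta$ with step size $\theta$.

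Suppose $\theta>\eta$ and $I_\theta$ has last round $b$. Then $\theta/2\notin\mathcal H_b$, so $\theta^2Q_{b-1}<4$. Since $Q_b\le Q_{b-1}+1$, we get $\theta^2Q_{I_\theta}\le\theta^2Q_b\le5$. Hence (4) gives $\mathrm{Reg}_{I_\theta}\le(34+2P_I)/\theta$.

The regret on $I_\eta$ is at most the right side of (4), which is positive. Summing over the pieces and using $\sum_{\theta>\eta}1/\theta\le1/\eta$ yields

$$
\mathrm{Reg}_I\le\frac{39+4P_I+2\ln(\eta^2Q_s)+5\eta^2Q_I}{\eta}.\tag{5}
$$

**Choice of step size.** Let $\eta_\star=\min\{\frac14,\sqrt{B_I/Q_I}\}$ and pick $\eta\in\mathcal H\cap[\eta_\star,2\eta_\star)$. Since $Q_I\ge16$ and $B_I\ge1$, the number $z=\eta^2Q_I$ lies in $[1,4B_I]$. In particular $\eta^2Q_s\ge1$, so (5) applies. As $2\ln z\le z$, its numerator is at most

$$
39+4P_I+2\ln(Q_s/Q_I)+6z\le39B_I+24B_I .
$$

Therefore $\mathrm{Reg}_I\le63B_I/\eta_\star=63\max\{4B_I,\sqrt{B_IQ_I}\}$. ∎

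### A.3 Proof of Theorem 2

Assumption 3 gives the self-bounding property (Srebro et al., 2010):

$$
0\le f_t\Big(\mathbf x-\frac{\nabla f_t(\mathbf x)}L\Big)\le f_t(\mathbf x)-\frac{\|\nabla f_t(\mathbf x)\|^2}{2L}.
$$

Summing it at the points $\mathbf x_t$ shows that

$$
Q_I\le16+2L\,(F_I^{\mathbf u}+\mathrm{Reg}_I).\tag{6}
$$

By Theorem 1 and (6), either $\mathrm{Reg}_I\le252B_I$ or

$$
\mathrm{Reg}_I^2\le63^2B_I\,(16+2LF_I^{\mathbf u}+2L\,\mathrm{Reg}_I).
$$

For $b,c\ge0$, the inequality $x^2\le bx+c$ implies $x\le b+\sqrt c$. Since $B_I\ge1$, both cases give

$$
\mathrm{Reg}_I\le\mathcal O\Big(\sqrt{F_I^{\mathbf u}B_I}+B_I\Big).\tag{7}
$$

If $r=1$, then $B_I=1+P_I$, and (7) is the last claim of the theorem.

Apply that claim to $[T]$ with comparators attaining $F_T^\star$. The regret against them is at most $\mathcal O(1+F_T^\star)$, so (6) gives $Q_T\le\mathcal O(1+F_T^\star)$. Thus $\ln Q_T\le\mathcal O(\Lambda_T)$, which bounds the number of base-learners.

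Finally, $Q_T$ does not depend on the comparators. For every interval and comparator sequence we therefore have $B_I\le1+P_I+\ln Q_T\le\mathcal O(P_I+\Lambda_T)$. Substituting this into (7) proves the bound. The oracle counts are read off from Algorithm 1. ∎

### A.4 Proof of Lemma 1

From (3), $\|\mathbf g_t\|^2=\|\nabla f_t(\mathbf x_t)\|^2-\lambda_t^2$ and $\langle\mathbf g_t,\mathbf v_t\rangle\ge0$. The optimality condition for $\mathbf x_t=\Pi_{\mathcal X}[\mathbf y_t]$ gives $\langle\mathbf v_t,\mathbf x_t-\mathbf u\rangle\ge0$. Hence

$$
\langle\mathbf g_t,\mathbf y_t-\mathbf u\rangle-\langle\nabla f_t(\mathbf x_t),\mathbf x_t-\mathbf u\rangle=\|\mathbf y_t-\mathbf x_t\|\,\langle\mathbf g_t,\mathbf v_t\rangle+\lambda_t\langle\mathbf v_t,\mathbf x_t-\mathbf u\rangle\ge0,
$$

and convexity of $f_t$ completes the proof. ∎

### A.5 Proof of Lemma 2

Projecting onto $\mathcal Y$ does not increase the distance to $\mathbf u_t$, so for $t\in I$,

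$$
2\eta\langle\mathbf g_t,\mathbf y_{t,\eta}-\mathbf u_t\rangle\le\|\mathbf y_{t,\eta}-\mathbf u_t\|^2-\|\mathbf y_{t+1,\eta}-\mathbf u_t\|^2+\eta^2\|\mathbf g_t\|^2 .
$$

Distances in $\mathcal Y$ are at most $2$. Thus $\|\mathbf y_{r,\eta}-\mathbf u_r\|^2\le4$, and for $t>r$,

$$
\|\mathbf y_{t,\eta}-\mathbf u_t\|^2-\|\mathbf y_{t,\eta}-\mathbf u_{t-1}\|^2\le4\|\mathbf u_t-\mathbf u_{t-1}\| .
$$

The right sides of the first display therefore sum to at most $4+4P_I+\eta^2Q_I$. Divide by $2\eta$. ∎

### A.6 Proof of Lemma 3

Put $a_{t,\theta}=\theta\langle\mathbf g_t,\mathbf y_t-\mathbf y_{t,\theta}\rangle$ for $\theta\in\mathcal H_t$, so that $|a_{t,\theta}|\le2\theta\|\mathbf g_t\|\le\frac12$. We bound $w_{s+1,\eta}$ from both sides, each time using $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$.

**Upper bound on the weight.** The function $\phi(w)=w-1-\ln w$ is non-negative on $(0,\infty)$ and vanishes at $1$, so clipping cannot increase it. For $w\ge1$ and $|a|\le\frac12$,

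$$
\phi\big(\max\{1,w(1+a)\}\big)\le\phi\big(w(1+a)\big)=\phi(w)+wa-\ln(1+a)\le\phi(w)+(w-1)a+a^2 .
$$

Let $\Phi_t=\sum_{\theta\in\mathcal H}\phi(w_{t,\theta})/\theta^3$. Inactive learners contribute zero, and $\Phi_1=0$. The inequality above gives

$$
\Phi_{t+1}-\Phi_t\le\Big\langle\mathbf g_t,\ \sum_{\theta\in\mathcal H_t}\frac{w_{t,\theta}-1}{\theta^2}(\mathbf y_t-\mathbf y_{t,\theta})\Big\rangle+4\|\mathbf g_t\|^2\sum_{\theta\in\mathcal H_t}\frac1\theta .
$$

The first sum is zero by the definition of $\mathbf y_t$. The second is geometric with largest term at most $\sqrt{Q_{t-1}}$, so it is at most $2\sqrt{Q_{t-1}}$. Summing over $t\le s$ gives $\Phi_{s+1}\le8Q_s^{3/2}$.

Since $\phi(w)\ge w/2-1$ and $\eta^2Q_s\ge1$,

$$
w_{s+1,\eta}\le2+2\eta^3\Phi_{s+1}\le18\,(\eta^2Q_s)^{3/2}.
$$

Hence $\ln w_{s+1,\eta}\le3+2\ln(\eta^2Q_s)$.

**Lower bound on the weight.** We have $w_{r,\eta}\ge1$, and $w_{t+1,\eta}\ge w_{t,\eta}(1+a_{t,\eta})$ for $t\in I$. Therefore

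$$
\ln w_{s+1,\eta}\ge\sum_{t\in I}\big(a_{t,\eta}-a_{t,\eta}^2\big)\ge\eta\sum_{t\in I}\langle\mathbf g_t,\mathbf y_t-\mathbf y_{t,\eta}\rangle-4\eta^2Q_I .
$$

Compare the two bounds and divide by $\eta$. ∎

## Appendix B. Omitted Details for Dynamic Regret and Adaptive Regret Minimization

### B.1 Proof of Corollary 1

Assumptions 1 and 2 give $Q_I\le17|I|$ and $\mathrm{Reg}_I\le|I|$. Since $\min\{B_I,|I|\}\le\sqrt{B_I|I|}$, Theorem 1 yields $\mathrm{Reg}_I\le\mathcal O(\sqrt{|I|B_I})$. We have $B_{[T]}=1+P_T$, and in general $Q_s/Q_I\le1+(r-1)/16\le T$. This proves the first two bounds.

The third bound is the case $I=[T]$ of the last claim of Theorem 2, together with $P_T\le\sqrt{P_T(1+P_T)}$. For the fourth, apply Theorem 2 and the second bound to a constant comparator attaining $F_I$, and use $F_T^\star\le F_T$. ∎

### B.2 Proof of Proposition 1

Let $T=m8^m$. Suppose that, on every sequence, every interval with $F_I=0$ has regret below $m/4$. Draw the $\xi_t$ independently and uniformly, and cut $[T]$ into $8^m$ blocks of length $m$.

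With probability $2^{-m}$, a given block has $\xi_t=1$ throughout. On such a block $\sum_t(x_t-1)^2<m/4$, so some $x_t$ in it exceeds $\frac12$. Since $x_t$ is independent of $\xi_t$,

$$
\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(0)\big)=\mathbb E\sum_{t=1}^Tx_t^2\ge8^m\cdot2^{-m}\cdot\frac14=4^{m-1}.
$$

But $\sqrt T\log T=\mathcal O(m^{3/2}8^{m/2})=o(4^m)$, which is a contradiction for large $m$. Hence some interval with $F_I=0$ has regret at least $m/4=\Omega(\log T)$. ∎
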